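# Without the Co-Area Formula - A Short Proof that Balanced Graph Cuts Have Tight Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Hein and Setzer states that a balanced graph cut problem has the same optimal value as its total variation relaxation, and that optimal thresholding never increases the objective. The continuous balancing term may be convex, or it may be a possibly non-convex Lovász extension. We prove the full theorem, for both kinds of balancing term at once, with a single application of the triangle inequality. The point is that the total variation is linear on vectors with a common ordering. The proof uses no co-area formula, no convex duality and no comparison between different extensions of a set function.

## 1 Introduction

Graph-based clustering asks for a partition which cuts little weight and whose parts are not too small. Spectral clustering replaces this combinatorial problem by an eigenproblem, which in general changes the optimal value [15]. For the Cheeger cut, a relaxation based on the total variation preserves it [13, 4]. Hein and Setzer [5, Theorem 3.1] extended this to all non-negative symmetric balancing functions. Their theorem has since been carried over to other fractional set programs [1, 7, 16], and it remains the basis of current algorithms [9].

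The proof in [5] and its later refinements [1, 8] expand the numerator over the threshold sets of a vector, estimate the denominator over the same sets, and compare the two results. For convex denominators they also pass through a support function or a subgradient.

In this paper we treat numerator and denominator together. Once the vertices are sorted, the absolute values in the total variation $R$ disappear. For either kind of balancing term $S$ and any $\lambda\ge0$, the function $\lambda S-R$ then satisfies the triangle inequality on the sorted vectors, and the theorem follows in one step. Section 2 contains the definitions. Section 3 contains the proof, which relies on no outside result, and a comparison with earlier arguments.

## 2 Set Functions, Sublinearity and the Lovász Extension

Let $G=(V,W)$ be a graph on $n$ vertices with weights $w_{ij}=w_{ji}\ge0$. For $A\subset V$ we write $\overline A$ for the complement and $\mathbf 1_A$ for the indicator vector, and we put $\mathbf 1=\mathbf 1_V$. The cut and the total variation are

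$$\operatorname{cut}(A,\overline A)=\sum_{i\in A,\;j\in\overline A}w_{ij},\qquad R(f)=\frac12\sum_{i,j=1}^n w_{ij}|f_i-f_j|,$$

so that $R(\mathbf 1_A)=\operatorname{cut}(A,\overline A)$.

**Definition 2.1** *Let $\hat S:2^V\to\mathbb R$ satisfy $\hat S(\emptyset)=0$. To evaluate its **Lovász extension** $S$ at $g\in\mathbb R^V$, number the vertices so that $g_1\le\dots\le g_n$ and set*

$$S(g)=g_1\hat S(V)+\sum_{i=1}^{n-1}(g_{i+1}-g_i)\,\hat S(\{i+1,\dots,n\}).\tag{1}$$

In [5] the $i$-th set is written as $\{j\mid g_j>g_i\}$. This equals $\{i+1,\dots,n\}$ whenever the coefficient $g_{i+1}-g_i$ is non-zero. Hence the two definitions agree, and it does not matter how ties are broken. Formula (1) gives $S(\mathbf 1_A)=\hat S(A)$.

**Definition 2.2** *A real function $H$ is **sublinear** on a convex cone $K$ if, for all $g,h\in K$ and $a\ge0$,*

$$H(ag)=aH(g),\qquad H(g+h)\le H(g)+H(h).$$

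Linear functions are sublinear. So are positively one-homogeneous convex functions, because $H(g+h)=2H(\frac{g+h}2)\le H(g)+H(h)$. Sums and non-negative multiples of sublinear functions are again sublinear.

## 3 Tightness of the Relaxation

As in [5], a ratio with denominator zero has the value $\infty$, and this includes $0/0$. Thus for all real $a,b,\lambda\ge0$,

$$\lambda\le a/b\quad\Longleftrightarrow\quad\lambda b-a\le0.\tag{2}$$

The convex case of the following theorem has its origin in work of Rothaus on manifolds [12] and of Tillich [14] and Houdré [6] on graphs.

**Theorem 3.1 (Hein and Setzer [5])** *Suppose that $S:\mathbb R^V\to\mathbb R$ and $\hat S:2^V\to\mathbb R$ are related in one of the following ways.*

1. *$S$ is convex, even, positively one-homogeneous and invariant under addition of constant vectors, and $\hat S(A)=S(\mathbf 1_A)$ for every $A\subset V$.*
2. *$\hat S(\emptyset)=0$ and $\hat S(A)=\hat S(\overline A)\ge0$ for every $A\subset V$, and $S$ is the Lovász extension of $\hat S$.*

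*Then for every $f\in\mathbb R^V$ the threshold sets $C_t=\{i\in V\mid f_i>t\}$ satisfy*

$$\min_{t\in\mathbb R}\frac{\operatorname{cut}(C_t,\overline{C_t})}{\hat S(C_t)}\le\frac{R(f)}{S(f)}.\tag{3}$$

*Moreover,*

$$\inf_{f\in\mathbb R^V}\frac{R(f)}{S(f)}=\inf_{A\subset V}\frac{\operatorname{cut}(A,\overline A)}{\hat S(A)}.\tag{4}$$

Note that $S$, like $R$, vanishes on constant vectors and is non-negative. In the first case $S(c\mathbf 1)=S(0)=0$ and $2S(f)=S(f)+S(-f)\ge S(0)$. In the second case both properties can be read off from (1), as $\hat S(V)=\hat S(\emptyset)=0$.

**Proof:** Number the vertices so that $f$ lies in the convex cone $K=\{g\mid g_1\le\dots\le g_n\}$. Let $\lambda\ge0$ be any real number not exceeding the left side of (3), and put $H=\lambda S-R$. By (2), $H(\mathbf 1_{C_t})\le0$ for all $t$.

On $K$ the function $R(g)=\sum_{i<j}w_{ij}(g_j-g_i)$ is linear. The function $S$ is sublinear on $K$, in the first case by hypothesis and in the second because (1) is linear in $g$. Hence $H$ is sublinear on $K$. Telescoping in each coordinate gives

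$$f=f_1\mathbf 1+\sum_{i=1}^{n-1}(f_{i+1}-f_i)\,\mathbf 1_{C_{f_i}}.\tag{5}$$

The vectors $f_1\mathbf 1$ and $\mathbf 1_{C_{f_i}}$ all lie in $K$, so

$$H(f)\;\le\;\underbrace{H(f_1\mathbf 1)}_{=0}+\sum_{i=1}^{n-1}\underbrace{(f_{i+1}-f_i)}_{\ge0}\;\underbrace{H(\mathbf 1_{C_{f_i}})}_{\le0}\;\le\;0.\tag{6}$$

By (2) this says $\lambda\le R(f)/S(f)$, which proves (3). In (4), the inequality "$\ge$" follows from (3), and "$\le$" follows by taking $f=\mathbf 1_A$. $\square$

Ties among the entries of $f$, constant vectors, disconnected graphs and vanishing denominators need no separate treatment. In particular, if the left side of (3) is infinite, the argument applies to every $\lambda\ge0$.

The proof also shows what the two conditions of the theorem have in common. It uses only that $R$ and $S$ are non-negative and vanish on constants, and that $S$ and $-R$ are sublinear on $K$ for each numbering of the vertices. It therefore applies unchanged to any such pair, with $R(\mathbf 1_A)/S(\mathbf 1_A)$ as the combinatorial objective. For example, $S$ may be a finite sum or maximum of balancing terms of the two kinds.

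### 3.1 Comparison with Earlier Proofs

Write $\delta_i=f_{i+1}-f_i$ and $A_i=C_{f_i}$. The established route to (3) rests on three statements, in summed or integrated form:

- **(a)** the co-area formula, $R(f)=\sum_i\delta_i\operatorname{cut}(A_i,\overline{A_i})$;
- **(b)** domination by the Lovász extension, $S(f)\le\sum_i\delta_i\hat S(A_i)$;
- **(c)** the fact that a quotient of two sums of non-negative terms is at least the smallest quotient of corresponding terms.

Hein and Setzer [5] obtain (a) by integrating over the threshold and then argue separately for the two conditions. For the first condition they represent $S$ as the support function of a symmetric convex set orthogonal to $\mathbf 1$ and sum by parts. Bühler, Rangapuram, Setzer and Hein [1] isolate (b) and (c) as lemmas, again proving (b) through a support function. Applying their result to graph cuts requires (a). L. Jost, Setzer and Hein [8] prove (b) with a subgradient. In the general theorems of J. Jost and Zhang [7, Theorem A] and Zhang [16, Theorem 3.2], domination appears as a hypothesis. The latter also admits convex extensions of submodular denominators.

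The closest earlier argument, and the shortest we know, is the classical derivation of Sobolev inequalities from isoperimetric inequalities, which goes back to Federer and Fleming [3] and Maz'ya. See [11] for a version with $\ell^q$-norms on graphs. Adapted to the present setting, it obtains (b) for convex $S$ from the triangle inequality. This avoids duality, but (a) and (c) remain as further steps. Table 1 lists what each argument uses.

| Ingredient | [5] | [1] with [8] | Classical argument | This paper |
|---|---|---|---|---|
| Decomposition into threshold sets | yes | yes | yes | yes |
| Support function or subgradient | yes | yes | no | no |
| Co-area formula (a) | yes | yes | yes | no |
| Separate estimate of the denominator (b) | in dual form | yes | yes | no |
| Comparison of two sums or integrals (c) | yes | yes | yes | no |
| Linearity on sorted vectors | no | no | no | yes |

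Table 1: Ingredients of the proofs of Theorem 3.1.

The ideas we use are individually classical. Identity (5) is the layer-cake decomposition, which appears in this form in [8]. Linearity on vectors with a common ordering is built into Lovász's construction [10] and is also known as comonotonic additivity, see [7, Proposition 2.1]. Replacing a ratio by a parametric difference is the standard device of fractional programming [2].

The simplification consists in applying the triangle inequality to $\lambda S-R$ on the cone $K$, where the classical argument applies it to $S$ on the whole space. Statements (a) and (b) could be recovered from (5), but neither has to be formulated or proved, since the single inequality (6) takes the place of (a), (b) and (c). Restricting to $K$ also makes the non-convex case of the theorem an instance of the same argument as the convex one.
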